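# Almost-Everywhere Convergence of Two-sided Participation Dynamics with Unequal Reactiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyohara, Yao and Dean (2025) model a platform on which viewer and provider populations reinforce each other. Their main theorem asserts that the populations always converge to a Nash equilibrium when all reactiveness parameters are small. We show that this is false as stated, and we prove a quantitative replacement. For functions with positive Lipschitz derivatives, we give an explicit threshold below which almost every orbit confined to a given cube converges to a linearly stable Nash equilibrium. The policy is arbitrary, and so are the ratios between the parameters. We also bound the equilibrium gap summed over all time, with a dependence on the slowest reactiveness that is optimal up to a logarithm. Examples show that "almost every" cannot be replaced by "every", that bounded first derivatives do not suffice, and that the threshold has the optimal order in the curvature.

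## 1. Introduction

A recommendation policy changes who takes part in a platform. Exposure attracts providers, a larger provider pool raises quality, and quality attracts viewers. Policies are often compared at the equilibria of this feedback loop, which is meaningful only if the populations reach an equilibrium. The groups involved may also respond at very different speeds.

**Example 1 (Online courses).** Learners can leave within days, while instructors need months to prepare a course.

**Example 2 (News).** Commentators and their readers react to each other within hours. Investigative teams on the same platform grow over years.

Kiyohara et al. (2025) formalize such systems by giving each group $i$ a reactiveness $\eta_i$. Their Theorem 1 states that, for functions with bounded first derivatives, a Nash equilibrium (NE) exists, and the dynamics always converge to one if all $\eta_i$ lie below a constant determined by the game. Their convergence argument examines the Jacobian at a fixed point, which does not control distant orbits. In fact, both assertions have counterexamples.

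The general theory of monotone systems does not fill this gap. In discrete time it gives typical convergence to *cycles*. Its perturbation results are not quantitative, and they lose their hypotheses when the ratios $\eta_i/\eta_j$ degenerate (Section 5).

**We prove that one explicit threshold gives almost-everywhere convergence to equilibrium, however widely the speeds of the groups differ.** Our contributions are these.

- We prove convergence under this threshold for every policy and for heterogeneous population effects, with a nearly optimal bound on the total equilibrium gap (Theorem 1).
- We refute the original statement and show in which respects the new one cannot be improved (Proposition 1 and Theorem 2).
- For population effects that do not depend on the viewer, we find the exact threshold below which every bounded orbit approaches the equilibria (Theorem 3).

## 2. Two-sided participation model

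### 2.1. Population dynamics

We use the model of Kiyohara et al. There are $K$ viewer groups and $L$ provider groups. Put $n=K+L$, and let $\lambda\in\mathbb R^n_{\ge0}$ list their populations. A policy $\pi$ is a row-stochastic $K\times L$ matrix. Viewer satisfaction and provider exposure are

$$s_k=\sum_l\pi_{k,l}\big(b_{k,l}+f_{k,l}(\lambda_l)\big),\qquad e_l=\sum_k\pi_{k,l}\lambda_k .$$

The population effects $f_{k,l}$ and the nonnegative reference functions $\bar\lambda_k,\bar\lambda_l$ are continuous and increasing. Write $F_k(\lambda)=\bar\lambda_k(s_k)$ and $F_l(\lambda)=\bar\lambda_l(e_l)$. With rates $\eta_i\in(0,1]$ and $H=\operatorname{diag}(\eta_i)$, the dynamics are

$$\lambda(t+1)=T(\lambda(t)),\qquad T(\lambda)=(I-H)\lambda+HF(\lambda). \tag{1}$$

The map $T$ preserves the coordinatewise order. We write $\eta=\max_i\eta_i$ and $\underline\eta=\min_i\eta_i$.

### 2.2. The associated game

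Eq. (1) is gradient ascent in the game where group $i$ receives $\lambda_iF_i(\lambda)-\lambda_i^2/2$. Define the *equilibrium gap*

$$r(t)=F(\lambda(t))-\lambda(t).$$

Since $F_i$ does not depend on $\lambda_i$, the best deviation of group $i$ gains $r_i(t)^2/2$. The NEs are therefore the fixed points of $F$.

**Proposition 1 (Existence).** *An NE exists if and only if some orbit is bounded. There are games with linear increasing functions and no NE.*

Some boundedness is thus necessary. Fix a cube $Q=[0,R]^n$, and call an orbit *confined to $Q$* if $\lambda(t)$ and $F(\lambda(t))$ lie in $Q$ for all large $t$. Every bounded orbit is confined to some cube. If the reference functions are bounded by $R/2$, then $F(Q)\subset Q$ and every orbit is confined to $Q$.

## 3. Convergence and its limits

Proofs are collected in Appendix A.

### 3.1. Convergence

***Does one bound on the rates guarantee convergence, whatever their ratios?*** It does under the following condition, which holds for sigmoidal and saturating exponential functions.

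**Assumption 1.** The functions $f_{k,l},\bar\lambda_k,\bar\lambda_l$ have positive, locally Lipschitz derivatives.

Let $\Gamma$ be the undirected graph on the groups in which $k\sim l$ when $\pi_{k,l}>0$. Each $F_i$ depends only on the neighbors of $i$. Let $D\ge1$ be the largest number of edges in an induced path of $\Gamma$. Assumption 1 provides constants $m\in(0,1]$, $C\ge1$ and $M\ge0$ such that, on $Q$,

$$\partial_aF_i\ge m\ \ (a\sim i),\qquad \sum_a\partial_aF_i\le C,\qquad \|\nabla F_i(\lambda)-\nabla F_i(\lambda')\|_2\le M\|\lambda-\lambda'\|_2. \tag{2}$$

Define

$$\Theta=70\,C\Big(\frac{8D}{m}\Big)^{D+2},\qquad \eta_0=\frac{m}{1600\,nC\Theta\,(1+MR)}. \tag{3}$$

**Theorem 1 (Convergence under a uniform threshold).** *Suppose Assumption 1 holds and $0<\eta_i\le\eta_0$ for all $i$.*

1. *Outside a Lebesgue-null set of initial populations, every orbit confined to $Q$ satisfies $\sum_t\|r(t)\|_1<\infty$ and converges to an NE. The limit is linearly stable, meaning that $\nabla T$ has spectral radius at most $1$ there.*
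2. *Suppose $F(Q)\subset Q$ and $\lambda(0)$ is uniform on $Q$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{t=0}^\infty\|r(t)\|_1\le\frac{A}{\underline\eta}\log\frac1{\delta\underline\eta},$$
*where $A$ depends only on $n,D,m,C,M,R$.*

Part 2 bounds the number of rounds with gap above $\varepsilon$ by $A(\varepsilon\underline\eta)^{-1}\log(1/(\delta\underline\eta))$. The factor $1/\underline\eta$ is unavoidable even when the NE $\lambda^*$ is unique, because $\sum_t|r_i(t)|\ge|\lambda_i^*-\lambda_i(0)|/\eta_i$.

The equilibria need not be isolated, and no concavity is required. Deterministic and full-support policies, including all $\epsilon$-greedy policies, have $D\le2$. For them, $\eta_0$ is at least an absolute constant times $m^5/(nC^2(1+MR))$. The proof does not use bipartiteness, so it also covers increasing best-response maps satisfying (2) on any undirected network.

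The proof compares the velocity of an orbit with its sensitivity to a positive change of the initial populations. In continuous time both solve the same linear equation. In discrete time they differ by an error, which a fast group might accumulate many times before a slow group responds. Our main estimate shows that this cannot happen. Persistent motion then forces the sensitivity to grow, and monotonicity permits such growth only on a null set.

### 3.2. Limits

***Can the exceptional set or the smoothness assumption be removed?*** Neither can.

**Theorem 2 (Sharpness).** *There are a policy and linear population effects with $K=L=4$ for which the following hold. In each case $Q=[0,1]^8$ and $F(Q)\subset Q$.*

1. *For some analytic reference functions with positive bounded derivatives, nonconvergent orbits exist for every common viewer rate and every common provider rate in $(0,1]$.*
2. *There is a sequence of smooth reference functions satisfying (2), with $m,C$ fixed and $M\to\infty$, each having an attracting nonconstant cycle at rates $O(1/M)$.*
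3. *For one fixed choice of differentiable reference functions with positive bounded derivatives, attracting nonconstant cycles exist along a sequence of rate vectors tending to zero.*

Part 1 refutes the convergence claim of Kiyohara et al. Part 3 shows that, under their hypotheses, convergence can fail on an open set. Part 2 shows that the order $1/M$ in (3) is optimal.

## 4. When does every orbit settle?

In Theorem 2, different viewers value the growth of a provider differently. ***What if they all value it equally?*** Then no exceptional set is needed, and the threshold can be found exactly.

**Theorem 3 (Viewer-independent effects).** *Let $f_{k,l}=f_l$. Suppose all functions are strictly increasing and Lipschitz, with $\operatorname{Lip}(\bar\lambda_l)\operatorname{Lip}(f_l)\le C_1$ and $\operatorname{Lip}(\bar\lambda_k)\le C_2$. Put $G=\sqrt{C_1C_2}\,\|\pi\|_2$.*

1. *If $\eta<2/(1+G)$, then $r(t)\to0$ along every bounded orbit. All limit points of such an orbit are NEs, and it converges if the NEs are isolated.*
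2. *For all $\pi,C_1,C_2$ with $G\ge1$, some such game has a cycle of period two when all rates equal $2/(1+G)$.*

Since $\|\pi\|_2^2\le K$, this threshold is at least $2/(1+\sqrt{KC_1C_2})$. The constant proposed in the proof of Kiyohara et al. is $4/(KC_1C_2)$, which is quadratically smaller for large $KC_1C_2$.

## 5. Related work

**Monotone dynamics.** Hirsch (1985) proved that almost every bounded orbit of an irreducible cooperative differential equation approaches the equilibria; see also Enciso et al. (2008). For smooth strongly monotone maps, typical orbits converge to cycles (Poláčik and Tereščák, 1992; Wang, Yao and Zhang, 2021).

The results closest to Theorem 1 bound the stable periods and show robustness under small $C^1$ perturbations (Hess and Poláčik, 1993; Wang and Yao, 2021, 2022). That approach suits rates that shrink in fixed proportions, when an iterate of $T$ is close to the time-one map of a fixed flow. It gives no explicit threshold, and the limiting flow is no longer strongly monotone when the proportions degenerate. Wang and Sontag (2008) treat two time scales in continuous time with a globally stable fast subsystem. Theorem 1 allows any number of scales and multistable fast subsystems.

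Comparison with a positive tangent vector and exponential separation (Poláčik and Tereščák, 1993) are ideas from this literature. We also use the classical Doob transform and Doeblin contraction. The new ingredients are the ratio-independent estimates in Lemmas 1–3.

**Strategic complements.** Proposition 1 uses the standard monotone iteration for supermodular games (Milgrom and Roberts, 1990). Benaïm and Faure (2012) study learning in such games with noise and vanishing steps. For continuous-time best response, Ghosh (2026) proves convergence with at most three players and constructs periodic trajectories with four or more. Nonconvergence is therefore known for general games with complements. Theorem 2 realizes it inside the platform model.

**Symmetric networks.** Theorem 3 adapts the energy method for symmetric neural networks (Cohen and Grossberg, 1983; Marcus and Westervelt, 1989; Wang, Jagota, Botelho and Garzon, 1998) to nonlinear population effects.

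## 6. Conclusion

Small reactiveness does not make every orbit of a two-sided platform converge. With positive Lipschitz derivatives, it does make almost every confined orbit converge, under one threshold for all ratios of the rates. The constants in (3) are very conservative. We have not determined whether its dependence on $m$ and $D$ is necessary, or whether one threshold can serve all policies.

## A. Omitted proofs

Inequalities and absolute values of vectors are coordinatewise.

### A.1. Proof of Proposition 1

An NE is a bounded orbit. Conversely, the orbit of $0$ is increasing and lies below every other orbit. If some orbit is bounded, the orbit of $0$ therefore converges, and its limit is a fixed point.

For the example, take $K=L=1$ and $b_{1,1}=1$, and let all three functions be the identity. An NE $(x,y)$ would satisfy both $x=1+y$ and $y=x$. ∎

### A.2. Proof of Theorem 1

We first prove four lemmas about a single orbit with $\lambda(t),F(\lambda(t))\in Q$ for all $t\ge0$. In the lemmas, $\Gamma$ is connected and has at least one edge. Eq. (3) implies $\eta\le1/(4(D+2))$.

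Put $J(t)=\nabla F(\lambda(t))$ and $v(t)=Hr(t)=\lambda(t+1)-\lambda(t)$. For every time interval $\mathcal I$,

$$|r_i(t)|\le R,\qquad \Big|\sum_{t\in\mathcal I}v_i(t)\Big|\le R. \tag{4}$$

With $\kappa=M/(2m)$, Taylor's formula and (2) give

$$r(t+1)=(I-H+J(t)H)\,r(t)+\varepsilon(t),\qquad |\varepsilon_i(t)|\le\kappa\sum_{a\sim i}J_{ia}(t)\,v_a(t)^2. \tag{5}$$

The sensitivity $\xi(t)=\nabla(T^t)(\lambda(0))\mathbf 1$ is positive and satisfies $\xi(t+1)=(I-H+HJ(t))\xi(t)$. Hence $H^{-1}\xi$ is a positive solution of

$$u(t+1)=(I-H+J(t)H)\,u(t). \tag{6}$$

**Random paths.** We expand (6) as a sum over paths. Step $s$ of a path goes from time $s$ to time $s+1$ and is one of the following:

- a *hold* at a vertex $a$, of weight $1-2\eta_a$;
- a *move* from $a$ to a neighbor $i$, of weight $\eta_aJ_{ia}(s)$;
- a *move* from $a$ to itself, of weight $\eta_a$.

Every move from $a$ has weight at least $m\eta_a$. The weight of a path is the product of its step weights.

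Fix $t_0\le t$ and a positive solution $u$ of (6). Give each path $X$ on $[t_0,t]$ with $X_t=j$ the probability

$$u_{X_{t_0}}(t_0)\,\operatorname{weight}(X)/u_j(t).$$

By (6) this defines a probability measure $\mathbb P_{j,t}$, whose restriction to $[s,t]$ has the same form. Given the path on $[s,t]$ with $X_s=a$, the earlier part has law $\mathbb P_{a,s}$. Thus $X$ is a Markov chain when read backward.

We will mark each point $(i,s)$ as *live* or *dead*. Let $E_s$ be the event that $(X_{s'},s')$ is live for every $s'\in[s,t]$. Note that $E_s\subset E_{s+1}$.

**Lemma 1.** *If $u_i(s)\le2R$ at every live point, then for every $j$,*

$$\sum_{\substack{t_0\le s<t\\(j,s)\text{ dead}}}\eta_ju_j(s)\,\mathbb P_{j,t}(E_s)\le\frac{(\Theta-2)R}{3}.$$

*Proof.* The idea is to attach short paths starting at dead points to live paths, and then count the results. Write $\mathbb P=\mathbb P_{j,t}$.

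Let $w_i(s)$ be the total weight of paths from $(i,s)$ to $(j,t)$ with all points live, divided by $u_j(t)$. For $a\sim i$,

$$\mathbb P(E_s,\,X_s=i)\le2Rw_i(s),\qquad \mathbb P(E_{s-1},\,X_{s-1}=a,\,X_s=i)\le2R\eta_aJ_{ia}(s-1)\,w_i(s). \tag{7}$$

For $1\le\tau\le t-s$, consider the paths from $(j,s)$ to $(i,s+\tau)$ that have at most $D+2$ moves and whose first and last steps are moves. Let $\phi_{s,i}(\tau)$ be their total weight divided by $\eta_j$.

*Step 1: counting.* We claim that

$$\sum_{s:\,(j,s)\text{ dead}}\eta_ju_j(s)\sum_{i,\tau}\phi_{s,i}(\tau)\,w_i(s+\tau)\le(D+2)^2. \tag{8}$$

The left side is the expected number of pairs $(s,\tau)$ such that $(j,s)$ is dead, $X$ follows one of these paths on $[s,s+\tau]$, and $E_{s+\tau}$ holds. For any such pair, the last dead time $\sigma$ of $X$ satisfies $s\le\sigma\le s+\tau-1$. So step $s$ is among the last $D+2$ moves of $X$ with index at most $\sigma$. Likewise, step $s+\tau-1$ is among the first $D+2$ moves with index at least $\sigma$. This proves (8).

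*Step 2: lower bounds on $\phi$.* Put $d(j)=0$. For $i\ne j$, let $d(i)$ be the minimum of $\max_{q\ge1}1/\eta_{i_q}$ over graph paths $j=i_0,i_1,\dots,i_p=i$. Taking shortcuts shows that the minimum is attained by an induced path, which has at most $D$ edges. Also,

$$d(a)\le\max\{d(i),1/\eta_a\}\qquad(a\sim i). \tag{9}$$

Call $(a,i,\tau)$ a *crossing* if $a\sim i$, $\eta_a\tau\le1$ and $d(i)\le2\tau$. With $c=m^{D+2}/(16(8D)^D)$, we claim

$$\phi_{s,i}(\tau)\ge c\,\eta_a\ \text{ if $(a,i,\tau)$ is a crossing},\qquad \phi_{s,i}(\tau)\ge\frac{c}{2\tau}\ \text{ if }\tau<d(i)\le2\tau. \tag{10}$$

We use the inequality $(1-2x)^{1/x}\ge1/16$ for $0<x\le1/4$.

First take a crossing with $i=j$. If $\tau=1$, the move from $j$ to itself gives $\phi\ge1$. If $\tau\ge2$, move to $a$, hold $\tau-2$ times, and return. This gives $\phi\ge m^2\eta_a/16$.

Now let $i\ne j$. In both cases of (10), $2\tau\ge d(i)\ge1/\eta$, so $\tau\ge2(D+2)$. Follow an optimal induced path from $j$ to $i$, and extend it as follows.

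- For a crossing, append the moves $i\to a\to i$. Call this visit to $a$ special.
- If $\tau<d(i)\le2\tau$, append the move $i\to i$. Call one interior visit with rate $1/d(i)$ special.

The resulting walk has at most $D+2$ moves. Its special visit has rate $\eta_*\le1/\tau$. It has at most $D$ other interior visits, each with rate at least $1/(2\tau)$.

At each of these other visits, insert any number of holds from $0$ to $h=\lfloor\tau/(2D)\rfloor$. This uses at most $\tau/2$ steps, so holds at the special visit can bring the total length to exactly $\tau$. For a rate $x\ge1/(2\tau)$,

$$\sum_{q=0}^hx(1-2x)^q\ge\tfrac12\big(1-e^{-1/(2D)}\big)\ge\frac1{8D}.$$

The special visit contributes at least $\eta_*/16$, and the moves contribute a further factor of at least $m^{D+2}$. Thus $\phi\ge c\eta_*$, which gives (10).

*Step 3: every live path meets one of these cases.* Suppose $(j,s)$ is dead and $E_s$ holds. Then $X_s\ne j=X_t$. Let $\tau^*\ge1$ be the first $\tau$ with $d(X_{s+\tau})\le\tau$.

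Suppose some integer $\tau\in[\tau^*/2,\tau^*]$ satisfies $d(X_{s+\tau-1})>\tau^*\ge d(X_{s+\tau})$. By (9), $(X_{s+\tau-1},X_{s+\tau},\tau)$ is then a crossing. This always happens when $\tau^*=1$.

Otherwise $\tau^*\ge2$. Downward induction and the minimality of $\tau^*$ give $\tau<d(X_{s+\tau})\le\tau^*\le2\tau$ for all integers $\tau\in[\tau^*/2,\tau^*)$. The reciprocals of these integers sum to at least $1/2$.

In either case,

$$1\le\sum_\tau\mathbf 1\{(X_{s+\tau-1},X_{s+\tau},\tau)\text{ is a crossing}\}+\sum_\tau\frac2\tau\,\mathbf 1\{\tau<d(X_{s+\tau})\le2\tau\}.$$

Integrate over $E_s$, and use (7), (10) and $\sum_aJ_{ia}\le C$. This gives

$$\mathbb P(E_s)\le\frac{(2C+8)R}{c}\sum_{i,\tau}\phi_{s,i}(\tau)\,w_i(s+\tau).$$

By (8) and $D+2\le3D$, the sum in the lemma is at most

$$10C(D+2)^2R/c\le22.5\,C(8D/m)^{D+2}R\le(\Theta-2)R/3.\qquad∎$$

**Lemma 2 (Approximate maximum principle).** *Suppose $|v(t_0)|\le\theta\xi(t_0)$ with $\theta>0$. Then $|v(t)|\le\frac43\theta\xi(t)$ for all $t\ge t_0$. Moreover,*

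$$\theta\sum_{s=t_0}^{t-1}\xi_j(s)\ge3\Theta R\quad\Longrightarrow\quad|v_j(t)|\le\tfrac56\,\theta\,\xi_j(t).$$

*Proof.* Put $u=\frac43\theta H^{-1}\xi$, so that $|r(t_0)|\le\frac34u(t_0)$. Assume inductively that $|r|\le u$ on $[t_0,t-1]$. We bound $r_j(t)$ from above. The lower bound follows in the same way, because (4) and (5) also hold for $-r$.

Declare $(i,s)$ live if $r_i(s)>u_i(s)/2$. By (4), Lemma 1 applies.

*Step 1: lifetime.* For $s<t$ we have $\eta_ju_j(s)\le2v_j(s)$ at live points. At dead points we have $\eta_ju_j(s)\le2v_j(s)+3\eta_ju_j(s)$. On any path, the times $s$ for which $E_s$ holds form an interval. So (4) and Lemma 1 give

$$\sum_{s=t_0}^{t-1}\eta_ju_j(s)\,\mathbb P_{j,t}(E_s)\le\Theta R. \tag{11}$$

The same bound holds for every terminal point $(a,t')$ with $t'\le t$.

*Step 2: stopping the chain.* Put

$$\rho(s)=\frac{r_{X_s}(s)}{u_{X_s}(s)},\qquad Y_s=|v_{X_s}(s)|\,\mathbf 1\{X_s\ne X_{s+1}\}.$$

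Since $v_a^2\le\eta_au_a|v_a|$ before time $t$, Eq. (5) gives

$$\rho(s+1)\le\mathbb E_{j,t}\big[\rho(s)+\kappa Y_s\mid X_{s+1},\dots,X_t\big].$$

Multiply by $\mathbf 1_{E_{s+1}}$, take expectations, and sum over $s$. We have $\rho\le1/2$ at dead points and $\rho(t_0)\le3/4$. Therefore

$$\frac{r_j(t)}{u_j(t)}\le\frac12+\frac14\mathbb P_{j,t}(E_{t_0})+\kappa\mathcal E,\qquad \mathcal E=\mathbb E_{j,t}\sum_{s=t_0}^{t-1}Y_s\mathbf 1_{E_{s+1}}. \tag{12}$$

*Step 3: departures in a short block.* Let $N=\lfloor1/\eta\rfloor$. Fix a vertex $a$ and a block of at most $N$ consecutive times. We claim that, given the path after the block, the expected number of times $s$ in the block with $X_s=a\ne X_{s+1}$ is at most $6C$.

Condition on the first and last visits to $a$ in the block, if there are any, and on the path outside them. The portion between them is a path from $a$ to $a$, chosen in proportion to its weight. Let $W$ count its changes of vertex. Then

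$$\mathbb E\,e^W=\frac{\big[\prod_s(I-H+eJ(s)H)\big]_{aa}}{\big[\prod_s(I-H+J(s)H)\big]_{aa}}\le\frac{(1+e\eta C)^N}{(1-\eta)^N}\le4e^{eC}.$$

To bound the numerator, we conjugated by $H$ and used row sums. There are at most $W+1$ departures, and Jensen's inequality gives $\mathbb EW+1\le eC+\log4+1\le6C$.

*Step 4: the error.* Consider the terms of $\mathcal E$ with $X_s=a$. Condition on the last time $t'$ at which $X$ visits $a$. The term $s=t'$ is at most $\eta R$. The earlier path has law $\mathbb P_{a,t'}$. In the rest of this step, $E_s$ refers to the terminal time $t'$, which only enlarges these events.

Split the earlier times into blocks $B_q=[t'-(q+1)N,\,t'-qN)\cap[t_0,\infty)$ for $q\ge0$. For $s\in B_q$ we have $E_{s+1}\subset E_{t'-qN}$. By Step 3, the block $B_q$ contributes at most

$$6C\,\mathbb P_{a,t'}(E_{t'-qN})\max_{s\in B_q}|v_a(s)|.$$

For $q=0$ this is at most $6C\eta R$. For $q\ge1$, take $s\in B_q$ and $s'\in B_{q-1}$. Eq. (6) gives $u_a(s)\le(1-\eta)^{-2N}u_a(s')\le16u_a(s')$, and $E_{t'-qN}\subset E_{s'}$. Averaging over $s'$ bounds the contribution of a nonempty $B_q$ by

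$$\frac{96C}{N}\sum_{s'\in B_{q-1}}\eta_au_a(s')\,\mathbb P_{a,t'}(E_{s'}).$$

Sum over $q$ using (11) and $1/N\le2\eta$, and then sum over $a$. We obtain

$$\mathcal E\le n\eta R\,(1+6C+192C\Theta)\le200\,nC\Theta\eta R.$$

By (3), $\kappa\mathcal E\le1/16$. So the right side of (12) is at most $13/16$, which closes the induction.

If $\theta\sum_s\xi_j(s)\ge3\Theta R$, then (11) gives $\mathbb P_{j,t}(E_{t_0})\le1/4$. The right side of (12) is then at most $5/8$, and $\frac58\cdot\frac43=\frac56$. ∎

**Lemma 3 (Motion forces sensitivity).** *For every $i$ and $t\ge1$,*

$$\sum_{s<t}|r_i(s)|\le\frac{\Theta^2R}{\underline\eta}\Big(1+\log\sum_{s<t}\xi_i(s)\Big).$$

*Proof.* Put $\theta_q=(5/6)^qR$ and $t_0=0$. Let $t_{q+1}\le\infty$ be the first $t$ such that $\theta_q\sum_{s=t_q}^{t-1}\xi_j(s)\ge3\Theta R$ for every $j$. By Lemma 2 and induction, $|v(t_q)|\le\theta_q\xi(t_q)$, and $|v|\le\frac43\theta_q\xi$ on the epoch $[t_q,t_{q+1})$.

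Let $N'=\lceil1/\underline\eta\rceil$. For $a\sim i$ we have $\xi_a(s+1)\ge(1-\eta_a)\xi_a(s)+m\eta_a\xi_i(s)$. Since $1-(1-\eta_a)^{N'}\ge1/2$, summation gives

$$\sum_{s=t'}^{t''+N'}\xi_a(s)\ge\frac m2\sum_{s=t'}^{t''}\xi_i(s).$$

Shortest paths in $\Gamma$ have at most $D$ edges. Hence, for all $i$ and $j$,

$$\sum_{s=t_q}^{t''}\xi_i(s)\le(2/m)^D\sum_{s=t_q}^{t''+DN'}\xi_j(s).$$

If $t''+DN'+1<t_{q+1}$, the last sum is below $3\Theta R/\theta_q$ for some $j$. Then $\sum_{s=t_q}^{t''}|v_i(s)|\le4\Theta R(2/m)^D$. This covers all but at most $DN'+1\le3D/\underline\eta$ times of the epoch, and $|r_i|\le R$ at those times. So each epoch contributes at most $5\Theta(2/m)^DR/\underline\eta$ to $\sum_s|r_i(s)|$.

Put $S=\sum_{s<t}\xi_i(s)\ge1$. If $q\ge1$ and $t_q<t$, then $\theta_{q-1}S\ge3\Theta R$, so $(6/5)^q\le S$. Thus at most $1+6\log S$ epochs meet $[0,t)$. The lemma follows because $30(2/m)^D\le\Theta$. ∎

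Below, $A_0,A_1,\dots$ depend only on $n,D,m,C,M,R$. Define

$$Z=\sum_{t\ge0}\frac{\|\xi(t)\|_1}{(t+1)^2}\ \ge1.$$

**Lemma 4.** *If $Z<\infty$, then $\sum_{t\ge0}\|r(t)\|_1\le(A_0/\underline\eta)\log(Z/\underline\eta)$.*

*Proof.* Since $\|\xi(t)\|_1\le Z(t+1)^2$, Lemma 3 gives

$$\sum_{s<t}\|r(s)\|_1\le(A_1/\underline\eta)\log(eZt)\qquad(t\ge1). \tag{13}$$

Let $\bar J(t)=\int_0^1\nabla F(\lambda(t)+zv(t))\,dz$ and $P(t)=I-H+H\bar J(t)$. Then $v(t+1)=P(t)v(t)$ exactly. Define $\bar\xi(0)=\mathbf 1$ and $\bar\xi(t+1)=P(t)\bar\xi(t)$. By (2), $\bar J(t)\le e^{\kappa\|r(t)\|_1}J(t)$. So (13) gives

$$\|\bar\xi(t)\|_\infty\le(eZt)^{A_2/\underline\eta}.$$

Any product of $D$ consecutive matrices $P(t)$ has all entries between $\alpha=(m\underline\eta)^D$ and $\beta=(1+C)^D$. At times divisible by $D$, the ratio of any two coordinates of $\bar\xi$ is therefore at least $\alpha/\beta$.

The vector $(v_i/\bar\xi_i)_i$ evolves by the stochastic matrices with entries $P_{ia}(t)\bar\xi_a(t)/\bar\xi_i(t+1)$. Between consecutive multiples of $D$, their product has all entries at least $\gamma=\alpha^2/(n\beta^2)\le1/2$. The difference between the largest and smallest coordinates of this vector is thus at most

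$$2R(1-\gamma)^{\lfloor t/D\rfloor}\le4Re^{-\gamma t/D}.$$

Whenever $v(t)$ has coordinates of both signs, it follows that

$$\|v(t)\|_\infty\le4R\,(eZt)^{A_2/\underline\eta}\,e^{-\gamma t/D}.$$

Using $\log x\le\sqrt x$, this is at most $R/t^2$ for all $t\ge t^*=\lceil A_3Z\underline\eta^{-4D-2}\rceil$.

Once $v(t)\ge0$ or $v(t)\le0$, this remains true, because $P(t)\ge0$. The remaining variation of each coordinate is then at most $R$. Hence $\sum_{t\ge t^*}|v_i(t)|\le3R$, and so $\sum_{t\ge t^*}\|r(t)\|_1\le3nR/\underline\eta$. Adding (13) at $t=t^*$ proves the lemma. ∎

**Completion of the proof.** The components of $\Gamma$ evolve independently, and an isolated vertex has $r_i(t)=(1-\eta_i)^tr_i(0)$. Summing over components extends Lemma 4 to every policy.

For $R'>0$, let $\Omega_{R'}$ be the closed set of initial points whose orbits stay in $[0,R']^n$. By monotonicity, it meets each axis-parallel line in an interval, possibly empty. On that interval every coordinate of $T^t$ takes values in $[0,R']$. Fubini's theorem gives $\int_{\Omega_{R'}}\partial_a(T^t)_i\le(R')^n$, and hence

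$$\int_{\Omega_{R'}}Z\le2n^2(R')^n. \tag{14}$$

Taking $R'=1,2,\dots$ shows that $Z<\infty$ for almost every initial point with a bounded orbit.

Suppose such an orbit has $\lambda(t),F(\lambda(t))\in Q$ from time $t_1$ on. The sensitivity of the orbit restarted at $t_1$ is at most $\xi(t_1+t)/\min_i\xi_i(t_1)$, so its $Z$ is also finite. By Lemma 4 the gaps are summable, and the orbit converges to a fixed point $\lambda^*$.

Suppose $\nabla T(\lambda^*)$ had spectral radius above $1$. On some component it would have a positive Perron vector $p$ with eigenvalue above $1$. By continuity, $\nabla T(\lambda(t))p\ge\mu p$ for some $\mu>1$ and all large $t$. Then $\xi$ would grow exponentially, contradicting $Z<\infty$. This proves part 1.

If $F(Q)\subset Q$, then $\Omega_R=Q$. By (14) and Markov's inequality, $Z\le2n^2/\delta$ with probability at least $1-\delta$. Lemma 4 now gives part 2. ∎

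### A.3. Proof of Theorem 2

Write $x_k,y_l$ for the populations, with indices modulo $4$. Set all base utilities to zero, and take

$$\pi_{k,k}=\tfrac34,\qquad\pi_{k,k+1}=\tfrac14,\qquad f_{k,k}(y)=y/3,\qquad f_{k,k+1}(y)=3y.$$

The unused population effects can be the identity. Then

$$s_k=\tfrac14(y_k+3y_{k+1}),\qquad e_l=\tfrac14(3x_l+x_{l-1}).$$

All viewers have reference function $g$ and rate $\eta_{\rm v}$. All providers have reference function $h$ and rate $\eta_{\rm p}$.

Let $V$ be the affine space of states $x_k=\frac12+\operatorname{Re}(X\mathrm i^k)$, $y_l=\frac12+\operatorname{Re}(Y\mathrm i^l)$ with $X,Y\in\mathbb C$. Equivalently, $x_{k+2}=1-x_k$ and $y_{l+2}=1-y_l$. Suppose $h$ is the identity, $g(\frac12)=\frac12$ and $g'(\frac12)=\gamma$. The linearization at the center $X=Y=0$ is

$$X^+=(1-\eta_{\rm v})X+\eta_{\rm v}\gamma\tfrac{1+3\mathrm i}4Y,\qquad Y^+=(1-\eta_{\rm p})Y+\eta_{\rm p}\tfrac{3-\mathrm i}4X.$$

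Its eigenvalues $\zeta$ solve

$$(\zeta-1+\eta_{\rm v})(\zeta-1+\eta_{\rm p})=\eta_{\rm v}\eta_{\rm p}\,\gamma\,(3+4\mathrm i)/8. \tag{15}$$

**Part 1.** Take $g(s)=1/(1+e^{-32(s-1/2)})$ and $h(e)=e$. Then $\gamma=8$, and $V$ is invariant because $g(1-s)=1-g(s)$.

The center is the only fixed point in $V$. To see this, write $\hat x=x-\frac12$ and $\hat s=s-\frac12$. At a fixed point in $V$, we have $y=e$ and $\hat s_k=(3\hat x_k+4\hat x_{k+1})/8$. If $\hat x\ne0$, some $k$ has $\hat x_k>0$ and $\hat x_{k+1}\ge0$. Then $\hat s_{k+1}=(3\hat x_{k+1}-4\hat x_k)/8\ge0$, so $\hat x_{k+1}>\hat x_k$. But $\hat s_k-\hat s_{k+1}=(7\hat x_k+\hat x_{k+1})/8>0$ gives $\hat x_k>\hat x_{k+1}$, a contradiction.

One root of (15) is

$$\zeta=1-\tfrac12(\eta_{\rm v}+\eta_{\rm p})+\sqrt{\tfrac14(\eta_{\rm v}-\eta_{\rm p})^2+\eta_{\rm v}\eta_{\rm p}(3+4\mathrm i)}.$$

Since $\operatorname{Re}\sqrt z\ge\sqrt{\operatorname{Re}z}$ when $\operatorname{Re}z\ge0$, we have $\operatorname{Re}\zeta>1$. The Jacobian determinant of $T|_V$ at the center is

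$$\big|(1-\eta_{\rm v})(1-\eta_{\rm p})-\eta_{\rm v}\eta_{\rm p}(3+4\mathrm i)\big|^2\ne0.$$

By analyticity it is nonzero almost everywhere, so preimages of null subsets of $V$ are null.

We finish with the standard argument used, for example, by Lee et al. (2016). Suppose a fixed point of a $C^1$ local diffeomorphism has an eigenvalue of modulus above $1$. The center-stable manifold theorem (Shub, 1987, Theorem III.7) places all orbits that stay sufficiently near it in a submanifold of positive codimension. The points of $V$ that converge to the center lie in countably many preimages of this null set. Thus almost every point of $V\cap Q$, in the four-dimensional measure, has a nonconvergent orbit.

**Part 2.** Choose a smooth $g$ with values in $(0,1)$ and $0<g'\le16/7$, such that $g(s)=\frac12+\frac{16}7(s-\frac12)$ for $|s-\frac12|\le\frac18$. Let $p$ be a large multiple of $4$. Let $\zeta=e^{\mathrm i\omega}$ be the $p$-th root of unity with smallest positive argument $\omega$.

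With $\nu=(\zeta-1)/\omega$, $\eta_{\rm v}=\omega/\alpha$ and $\eta_{\rm p}=\omega/\beta$, Eq. (15) becomes

$$(1+\alpha\nu)(1+\beta\nu)=(6+8\mathrm i)/7.$$

At $\nu=\mathrm i$ this has the real solution $(\alpha,\beta)=(1,1/7)$, where its Jacobian determinant is $\alpha-\beta\ne0$. Since $\nu\to\mathrm i$ as $p\to\infty$, the implicit function theorem gives real solutions for all large $p$, with $\eta_{\rm v}\le\eta_{\rm p}\le8\eta_{\rm v}=O(1/p)$.

For $h(e)=e$ and any $0<a\le1/8$, the linearization thus has a $p$-cycle with $e_l(t)=\frac12+a\operatorname{Re}(\zeta^t\mathrm i^l)$. Along this cycle, each $y_l$ and each $s_k$ is an average of exposures. So $|s_k-\frac12|\le a$, and the cycle is an orbit of $T$.

Its exposures take the values $\frac12+a\cos(\omega q)$ with $q\in\mathbb Z$. Call such a value *good* if $|\cos\omega q|\ge\delta$ and $|\sin\omega q|\ge\delta$. Fix $\delta>0$ so small that, for all large $p$, all four exposures are good at a fraction at least $299/300$ of the times. For large $p$, each good value is at distance at least $2\varrho$ from every other value, where $\varrho=a\delta\omega/4$.

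Choose a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=0$, $\chi'(0)=15/16$ and $|\chi'|\le15/16$. Replace $h$ by

$$h(e)=e-\sum_{e^*\text{ good}}\varrho\,\chi\big((e-e^*)/\varrho\big). \tag{16}$$

The cycle is unchanged. Moreover, $1/16\le h'\le2$, $h'=1/16$ at good values, and $|h''|=O(p/a)$.

Use the norm $\max\{\|x\|_\infty,8\|y\|_\infty\}$. Along the cycle, $\|\nabla T\|\le1-\eta_{\rm v}/2$ when all exposures are good. Otherwise $\|\nabla T\|\le1+15\eta_{\rm p}\le1+120\eta_{\rm v}$. Therefore

$$\|\nabla(T^p)\|\le\exp\Big(p\eta_{\rm v}\Big(-\frac{299}{600}+\frac{120}{300}\Big)\Big)<1,$$

and the cycle is attracting. For $a=1/8$, Eq. (2) holds with fixed $m,C$ and with $M$ a constant multiple of $p$.

**Part 3.** Use periods $p_q\to\infty$ and amplitudes $a_q\to0$. The $q$-th modification (16) is supported where $a_q\delta/2<|e-\frac12|<a_q$. Choose $a_{q+1}$ below $a_q\delta/2$ and below every nonzero value of $|e_l(t)-\frac12|$ on cycle $q$. Then the supports are disjoint, and no modification meets another cycle.

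Make all the modifications at once. On the $q$-th support, $|h(e)-e|\le\omega_q|e-\frac12|$, so $h'(\frac12)=1$. Thus $h$ is differentiable everywhere, with $1/16\le h'\le2$. The derivative bound from part 2 holds for every cycle, so each is attracting at its own rates. ∎

### A.4. Proof of Theorem 3

Write $x,y$ for the viewer and provider populations, and put $g_k=\bar\lambda_k$ and $h_l=\bar\lambda_l$. Fix a bounded orbit. Change these functions outside compact intervals containing their arguments along the orbit, so that they become increasing bijections of $\mathbb R$ with the same Lipschitz bounds. Define

$$\Phi=\sum_kx_ks_k-\sum_k\int_0^{x_k}g_k^{-1}(z)\,dz-\sum_l\int_0^{y_l}h_l^{-1}(z)f_l'(z)\,dz.$$

For one step $(x,y)\to(x^+,y^+)$, let $\Delta$ denote increments, with $\Delta f_l=f_l(y_l^+)-f_l(y_l)$. Then

$$\Delta\Phi=\Delta x^\top\pi\,\Delta f+\sum_k\int_{x_k}^{x_k^+}\big(s_k-g_k^{-1}(z)\big)\,dz+\sum_l\int_{y_l}^{y_l^+}\big(e_l-h_l^{-1}(z)\big)f_l'(z)\,dz.$$

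Suppose $\Delta y_l\ge0$ and $z\in[y_l,y_l^+]$. By (1),

$$h_l(e_l)-z=(1/\eta_l-1)\Delta y_l+y_l^+-z\ge0.$$

The Lipschitz bounds give

$$C_1\big(e_l-h_l^{-1}(z)\big)\ge(1/\eta-1)\Delta f_l+f_l(y_l^+)-f_l(z).$$

So the $l$-th integral is at least $(1/\eta-1/2)(\Delta f_l)^2/C_1$. The case $\Delta y_l\le0$ is symmetric. The viewer integrals are handled in the same way, with the identity in place of $f_l$. Bounding the cross term by the arithmetic–geometric mean inequality yields

$$\Delta\Phi\ge\Big(\frac1\eta-\frac{1+G}2\Big)\Big(\frac{\|\Delta x\|_2^2}{C_2}+\frac{\|\Delta f\|_2^2}{C_1}\Big).$$

The first factor is positive and $\Phi$ is bounded along the orbit, so $\Delta x\to0$. Also,

$$|\Delta y_l(t+1)|\le(1-\eta_l)|\Delta y_l(t)|+\operatorname{Lip}(h_l)\|\Delta x(t)\|_1,$$

so $\Delta y\to0$. Hence $r(t)\to0$. The limit set of a bounded sequence with vanishing increments is connected, so it is a single point if the NEs are isolated. This proves part 1.

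For part 2, take zero base utilities and $f_l(y)=y$. Choose the reference functions so that $\mathbf 1$ is a fixed point, and so that they are affine near the corresponding arguments, with slopes $C_2$ for viewers and $C_1$ for providers. Near $\mathbf 1$,

$$\nabla F=\begin{pmatrix}0&C_2\pi\\C_1\pi^\top&0\end{pmatrix},$$

which has eigenvalue $-G$. When all rates equal $2/(1+G)$, the map $T$ is locally affine with eigenvalue $-1$. A small displacement along the corresponding eigenvector gives a cycle of period two. ∎
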